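# A short convergence proof for the smooth approximation of joint chance-constrained programs

Claude

*Autonomous unpublished manuscript*

This article gives a short proof of the convergence theorem of Hu, Hong and Zhang (2013) for the logarithm-sum-exponential approximation of Joint Chance-Constrained Programs (JCCPs). The theorem says that the approximation is conservative and improves as the smoothing parameter decreases. It also says that, under a constraint qualification, the feasible sets, optimal values and optimal solutions converge to those of a limit problem, which is the JCCP itself when the largest constraint function has no atom at zero. Our proof rests on a comparison of two norms of one vector, which shows that the approximate feasible sets fill exactly the strictly feasible set. It needs a compact decision set and a continuous objective, but no convexity, differentiability or moment condition. We also reprove the two companion theorems for a fixed approximation parameter, keeping the original convexity, smoothness and integrability assumptions for the one on stationary points.

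**Keywords:** Joint chance-constrained program, smoothing, conservative approximation

## 1. Introduction

A decision that is made before demands or returns are observed can seldom satisfy its constraints in every outcome. A common remedy is to ask that the constraints hold together with a prescribed probability. This gives the JCCP

$$
\begin{aligned}
\underset{\mathbf x\in X}{\text{minimize}}\quad & h(\mathbf x),\\
\text{subject to}\quad & \Pr\{c_1(\mathbf x,\boldsymbol\xi)\le0,\ldots,c_m(\mathbf x,\boldsymbol\xi)\le0\}\ge1-\alpha,
\end{aligned}\tag{1}
$$

where $\boldsymbol\xi$ is a random vector, $m\ge1$ and $0<\alpha<1$. We always assume that $X\subset\Re^d$ is compact, $h$ is continuous, and each $c_i(\mathbf x,\cdot)$ is real-valued and measurable. We speak of the *convex setting* when, in addition, $X$ is convex and $h$ and all $c_i(\cdot,\xi)$ are convex and continuously differentiable on $\Re^d$.

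The probability in Problem (1) may be non-convex and discontinuous in $\mathbf x$, so it is usually approximated. Hong *et al.* (2011) approximated it by a Difference of Convex (DC) function with a parameter $\varepsilon$. Hu, Hong and Zhang (2013), hereafter HHZ, smoothed that function with a second parameter $\mu$ and then made $\varepsilon$ a decision variable. Their Theorem 3, proved in the convex setting, describes the resulting problem as $\mu\searrow0$. We regard it as their main theorem, because this is the problem that their algorithm solves. Their Theorems 1 and 2 treat a fixed $\varepsilon$.

Other smooth approximations have been studied by Shan *et al.* (2014), Geletu *et al.* (2017) and Peña-Ordieres *et al.* (2020). Cao and Zavala (2020) proved an analogous convergence theorem for a sigmoidal approximation. Cui *et al.* (2022) analyzed a general family of non-smooth approximations and noted that their limiting feasible sets can differ from the true one. These works concern different approximating functions, and the only proof of the HHZ theorem known to us is the original one.

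In this article we prove Theorems 1 to 3 of HHZ in full, without using any result of HHZ or of Hong *et al.* (2011). The main observation is that the smoothed maximum, at two values of $\mu$, is a multiple of the logarithm of two different norms of the same vector. Comparing the norms gives conservativeness, monotonicity and the error bound at once. One side of the comparison is strict, so it also identifies the union of the approximate feasible sets. Convergence then amounts to exchanging two infima.

The tools are classical, and our contribution is to reduce the theorems to them. The norm inequalities are in Hardy *et al.* (1952, Chapter II). Bounding an indicator by a ramp is the idea of Hong *et al.* (2011). Proposition 2 is an elementary case of standard results on set convergence (Rockafellar and Wets, 1998, Exercise 4.3 and Theorem 7.33). For stationary points we pass to the limit in the subgradient inequality, as in the easy half of Attouch's theorem (Rockafellar and Wets, 1998, Theorem 12.35); see also Burke and Hoheisel (2013).

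Section 2 sets out the approximations and reviews the existing arguments. Section 3 gives the new proof, and Section 4 draws a consequence for discrete distributions. Section 5 concludes. Two arguments that the main theorem does not need are placed in the Appendix.

## 2. Background

### 2.1. *The smooth approximations*

Let $\mathbf C=(c_1,\ldots,c_m)$, $c=\max_i c_i$, $\kappa=\log(m+1)$ and $[z]^+=\max\{z,0\}$. For $\mathbf a\in\Re^m$, let $\mathbf a+t$ be the vector with coordinates $a_i+t$, and define

$$
L_\mu(\mathbf a)=\mu\log\Big[1+\sum_{i=1}^m e^{a_i/\mu}\Big]\quad(\mu>0),\qquad L_0(\mathbf a)=\max\{0,a_1,\ldots,a_m\}.
$$

For $t\ge0$ and $\mu\ge0$, the constraint function of HHZ is

$$
\bar g(\mathbf x,t,\mu)=E\big[L_\mu(\mathbf C(\mathbf x,\boldsymbol\xi)+t)-L_\mu(\mathbf C(\mathbf x,\boldsymbol\xi))\big]+\mu\kappa-\alpha t. \tag{2}
$$

The integrand lies in $[0,t]$, so the expectation always exists. HHZ write $\bar g=\bar g_1-\bar g_2$, where

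$$
\bar g_1=E[L_\mu(\mathbf C(\mathbf x,\boldsymbol\xi)+t)]-\alpha t,\qquad \bar g_2=E[L_\mu(\mathbf C(\mathbf x,\boldsymbol\xi))]-\mu\kappa.
$$

This agrees with Equation (2) whenever these expectations are finite. We denote the three functions at $\mu=0$ by $g(\mathbf x,t)$, $g_1(\mathbf x,t)$ and $g_2(\mathbf x)$.

Each problem below minimizes $h$ over a subset of $X$. Here $\varepsilon>0$ and $\mu>0$, and $\Phi(t,\mu)=\{\mathbf x\in X:\bar g(\mathbf x,t,\mu)\le0\}$.

| Problem | Feasible set | Optimal value | Optimal solutions |
|---|---|---|---|
| JCCP | $\Omega_0=\{\mathbf x\in X:\Pr\{c(\mathbf x,\boldsymbol\xi)>0\}\le\alpha\}$ | $\nu_0$ | $S_0$ |
| Limit problem | $\Omega=\{\mathbf x\in X:\Pr\{c(\mathbf x,\boldsymbol\xi)\ge0\}\le\alpha\}$ | $\nu$ | $S$ |
| $\varepsilon$-approximation | $\Omega_\varepsilon=\{\mathbf x\in X:g(\mathbf x,\varepsilon)\le0\}$ | $\nu(\varepsilon)$ | $S(\varepsilon)$ |
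| $(\mathrm P_\mu)$ | $\Phi(\varepsilon,\mu)$ | $\nu(\varepsilon,\mu)$ | $S(\varepsilon,\mu)$ |
| $(\mathrm P^o_\mu)$ | $\Phi^o(\mu)=\bigcup_{t\ge0}\Phi(t,\mu)$ | $\nu^o(\mu)$ | $S^o(\mu)$ |

Problem $(\mathrm P_\mu^o)$ has the variables $(\mathbf x,t)$. Since $h$ does not involve $t$, the sets $\Phi^o(\mu)$ and $S^o(\mu)$ are the projections on $X$ of its feasible set and its solution set. HHZ also write the constraint of the limit problem as $\inf_{t>0}g(\mathbf x,t)/t\le0$. Equation (6) below shows that this is the same constraint.

Limits of sets are in the Painlevé–Kuratowski sense. That is, $\lim_{\mu\searrow0}A_\mu=A$ means that $\operatorname{dist}(\mathbf x,A_\mu)$ tends to zero for $\mathbf x\in A$ and has a positive lower limit for $\mathbf x\notin A$. We write $\mathbb D(A,B)=\sup_{\mathbf x\in A}\operatorname{dist}(\mathbf x,B)$, with $\mathbb D(\emptyset,B)=0$ and $\inf\emptyset=+\infty$. The strictly feasible sets are

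$$
\Omega_t^I=\{\mathbf x\in X:g(\mathbf x,t)<0\}\quad(t\ge0),\qquad \Omega^I=\{\mathbf x\in X:\Pr\{c(\mathbf x,\boldsymbol\xi)\ge0\}<\alpha\}.
$$

We number assumptions and theorems as HHZ do. Each assumption applies only where it is named.

**Assumption 1.** $\Pr\{c(\mathbf x,\boldsymbol\xi)=0\}=0$ at every $\mathbf x\in X$.

**Assumption 2.** There are integrable $M(\boldsymbol\xi)$ and $K(\boldsymbol\xi)$ with $|c_i(\mathbf x,\xi)|\le M(\xi)$ and $\|\nabla_xc_i(\mathbf x,\xi)\|\le K(\xi)$ for all $i$, $\xi$ and $\mathbf x\in X$.

**Assumption 3.** $\Omega_\varepsilon=\operatorname{cl}\Omega_\varepsilon^I$.

**Assumption 4.** $\Omega=\operatorname{cl}\Omega^I$.

We always have $\Omega\subset\Omega_0$. The only role of Assumption 1 is to make these two sets equal.

### 2.2. *Existing convergence arguments*

The proof in HHZ has four parts.

1. A quoted bound on $L_\mu-L_0$, with a separate treatment of $t=0$, gives conservativeness.
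2. Monotonicity in $\mu$ is proved by differentiating under the expectation, introducing two families of exponential weights, rewriting one term as an entropy, and optimizing the entropy over the simplex.
3. The limit of the feasible sets is shown to exist by a cited result and is then identified by two inclusions.
4. For optimal values and solutions, the reader is referred to the proof of Theorem 2 of Hong *et al.* (2011).

Cao and Zavala (2020, Lemma 3 and Theorems 2 and 3) follow a similar plan for their approximation. They also differentiate in the parameter, and they carry out the last part through four results on epi-convergence and level boundedness.

Below, one norm comparison replaces the first two parts, and one identity between infima replaces the cited results in the last two.

## 3. A short proof of convergence

The complete proof of the main theorem consists of Propositions 1 and 2 and the argument in Section 3.3.

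### 3.1. *Logarithm-sum-exponential smoothing as a norm*

**Proposition 1.** *Let $0\le\eta<\mu$. For all $\mathbf a\in\Re^m$, $\mathbf x\in X$ and $t\ge0$,*

$$
0<L_\mu(\mathbf a)-L_\eta(\mathbf a)\le(\mu-\eta)\kappa, \tag{3}
$$

$$
0<\bar g(\mathbf x,t,\mu)-\bar g(\mathbf x,t,\eta)\le2(\mu-\eta)\kappa. \tag{4}
$$

*Consequently, $\Phi(t,\mu)$ grows as $\mu$ decreases, and*

$$
\bigcup_{\mu>0}\Phi(t,\mu)=\Omega_t^I. \tag{5}
$$

**Proof.** Let $\mathbf u=(1,e^{a_1/\mu},\ldots,e^{a_m/\mu})$ and $r=\mu/\eta\in(1,\infty]$. Then $L_\mu(\mathbf a)=\mu\log\|\mathbf u\|_1$ and $L_\eta(\mathbf a)=\mu\log\|\mathbf u\|_r$. Moreover,

$$
\|\mathbf u\|_r<\|\mathbf u\|_1\le(m+1)^{1-1/r}\|\mathbf u\|_r .
$$

The first inequality holds because the coordinates of $\mathbf u/\|\mathbf u\|_1$ lie in $(0,1)$ and sum to one. The second is Hölder's inequality. Applying $\mu\log(\cdot)$ gives Equation (3).

With $\Delta=L_\mu-L_\eta$ and $\mathbf C=\mathbf C(\mathbf x,\boldsymbol\xi)$, the difference in Equation (4) is the expectation of

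$$
\Delta(\mathbf C+t)+\big[(\mu-\eta)\kappa-\Delta(\mathbf C)\big].
$$

By Equation (3), the first term is positive, the second is non-negative, and neither exceeds $(\mu-\eta)\kappa$. This proves Equation (4), and hence the growth of $\Phi(t,\mu)$.

At $\eta=0$, Equation (4) reads $g<\bar g\le g+2\mu\kappa$. Thus $\bar g(\mathbf x,t,\mu)\le0$ for some $\mu>0$ exactly when $g(\mathbf x,t)<0$, which is Equation (5). ■

For a growing family of sets, the union determines all the limits that we need.

**Proposition 2.** *Suppose that the sets $A_\mu\subset X$ grow as $\mu>0$ decreases, and let $A=\operatorname{cl}\bigcup_{\mu>0}A_\mu$. Then, as $\mu\searrow0$,*

$$
A_\mu\to A,\qquad \inf_{A_\mu}h\to\inf_Ah,\qquad \mathbb D\Big(\operatorname*{argmin}_{A_\mu}h,\ \operatorname*{argmin}_Ah\Big)\to0 .
$$

**Proof.** For every continuous $f$ on $X$,

$$
\lim_{\mu\searrow0}\ \inf_{A_\mu}f=\inf_{\mu>0}\ \inf_{A_\mu}f=\inf_{\bigcup_\mu A_\mu}f=\inf_Af .
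$$

Taking $f=\|\cdot-\mathbf x\|$ gives the first limit, because $A$ is closed. Taking $f=h$ gives the second.

If the third failed, there would be $\mu_k\searrow0$ and minimizers $\mathbf x_k$ of $h$ on $A_{\mu_k}$ that stay at least a fixed positive distance from $\operatorname{argmin}_Ah$. They have a cluster point in the compact set $A$. By the second limit, that point minimizes $h$ on $A$, a contradiction. ■

### 3.2. *Convergence for a fixed ε*

**Theorem 1.** *Let $\varepsilon>0$.*

(a) *If $0<\mu_1\le\mu_2$, then $\Phi(\varepsilon,\mu_2)\subset\Phi(\varepsilon,\mu_1)\subset\Omega_\varepsilon$.*

(b) *Under Assumption 3, as $\mu\searrow0$,*

$$
\Phi(\varepsilon,\mu)\to\Omega_\varepsilon,\qquad \nu(\varepsilon,\mu)\to\nu(\varepsilon),\qquad \mathbb D(S(\varepsilon,\mu),S(\varepsilon))\to0 .
$$

**Proof.** By Proposition 1, the sets $\Phi(\varepsilon,\mu)$ grow as $\mu$ decreases, and their union is $\Omega_\varepsilon^I\subset\Omega_\varepsilon$. This gives (a). Proposition 2 then gives (b). ■

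Theorem 1 concerns global solutions, whereas a local method finds stationary points. In the convex setting and under Assumption 2, let $\Lambda(\varepsilon,\mu)$ be the set of pairs $(\mathbf x,\lambda)\in\Phi(\varepsilon,\mu)\times\Re_+$ with

$$
0\in\nabla h(\mathbf x)+\lambda[\nabla_x\bar g_1(\mathbf x,\varepsilon,\mu)-\nabla_x\bar g_2(\mathbf x,\mu)]+N_X(\mathbf x),\qquad\lambda\bar g(\mathbf x,\varepsilon,\mu)=0 .
$$

Here $N_X$ is the normal cone and, as in HHZ, $\nabla_x\bar g_i$ is the expectation of the gradient of the corresponding integrand. Let $\Lambda(\varepsilon)$ be the set of pairs $(\mathbf x,\lambda)\in\Omega_\varepsilon\times\Re_+$ with

$$
0\in\nabla h(\mathbf x)+\lambda[\partial_xg_1(\mathbf x,\varepsilon)-\partial_xg_2(\mathbf x)]+N_X(\mathbf x),\qquad\lambda g(\mathbf x,\varepsilon)=0,
$$

where $\partial_x$ is the convex subdifferential.

**Theorem 2.** *In the convex setting and under Assumption 2, $\limsup_{\mu\searrow0}\Lambda(\varepsilon,\mu)\subset\Lambda(\varepsilon)$.*

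The proof is in Section A1. It does not need Assumption 3, which HHZ include in their statement. It also avoids their analysis of active indices and their use of dominated convergence for random sets.

### 3.3. *Convergence when ε is optimized*

We now prove the main theorem. Parts (a) to (c) are Theorem 3 of HHZ, and part (d) is a by-product of the proof.

**Theorem 3.**

(a) *For all $\mu>0$ and $\varepsilon>0$, we have $\Phi(\varepsilon,\mu)\subset\Phi^o(\mu)\subset\Omega$ and $\nu\le\nu^o(\mu)\le\nu(\varepsilon,\mu)$.*

(b) *If $0<\mu_1\le\mu_2$, then $\Phi^o(\mu_2)\subset\Phi^o(\mu_1)$.*

(c) *Under Assumption 4, as $\mu\searrow0$,*

$$
\Phi^o(\mu)\to\Omega,\qquad\nu^o(\mu)\to\nu,\qquad\mathbb D(S^o(\mu),S)\to0 .
$$

(d) *With or without Assumption 4, $\bigcup_{\mu>0}\Phi^o(\mu)=\Omega^I$, and the limits in (c) hold with $\Omega$, $\nu$ and $S$ replaced by $\operatorname{cl}\Omega^I$ and the optimal value and solution set of $h$ on it.*

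**Proof.** For $z\in\Re$ and $t\ge0$ we have $t\,\mathbf 1\{z\ge0\}\le[z+t]^+-[z]^+\le t\,\mathbf 1\{z>-t\}$. Setting $z=c(\mathbf x,\boldsymbol\xi)$ and taking expectations gives

$$
t\big(\Pr\{c(\mathbf x,\boldsymbol\xi)\ge0\}-\alpha\big)\le g(\mathbf x,t)\le t\big(\Pr\{c(\mathbf x,\boldsymbol\xi)>-t\}-\alpha\big). \tag{6}
$$

As $t\searrow0$, the probability on the right tends to the one on the left. Hence $g(\mathbf x,t)<0$ for some $t\ge0$ exactly when $\mathbf x\in\Omega^I$. By Equation (5),

$$
\bigcup_{\mu>0}\Phi^o(\mu)=\bigcup_{t\ge0}\ \bigcup_{\mu>0}\Phi(t,\mu)=\bigcup_{t\ge0}\Omega_t^I=\Omega^I\subset\Omega .
$$

This and the definition of $\Phi^o(\mu)$ give the inclusions in (a), and the inequalities follow from them. Part (b) holds because every $\Phi(t,\mu)$ grows as $\mu$ decreases. Proposition 2 with $A_\mu=\Phi^o(\mu)$ now gives (d), and hence (c). ■

Part (d) explains the role of the constraint qualification. The feasible sets always converge, and Assumption 4 is necessary as well as sufficient for their limit to be $\Omega$.

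The theorem does not require $(\mathrm P^o_\mu)$ to have an optimal solution. Section A2 shows that it has one whenever it is feasible and the $c_i$ are continuous in $\mathbf x$.

## 4. JCCPs with finitely many scenarios

Consider the convex setting, and suppose that $\boldsymbol\xi$ takes finitely many values. A scenario with $c(\mathbf x,\xi)<0$ keeps that sign near $\mathbf x$, so $\Omega$ is open relative to $X$. Assumption 4 makes it closed as well. Since $X$ is connected, the assumption can hold only if $\Omega$ is empty or equal to $X$.

The estimates of Section 3 still apply. We combine them with the standard device of moving toward a Slater point.

**Proposition 3.** *In the convex setting, suppose that $\boldsymbol\xi$ takes finitely many values and that no set of scenarios has probability exactly $\alpha$. Choose $\gamma>0$ so that no set of scenarios has probability in $(\alpha-\gamma,\alpha]$. Suppose also that there are $\hat{\mathbf x}\in X$ and $\delta>0$ with $c(\hat{\mathbf x},\xi)\le-\delta$ in every scenario. Then $\Phi^o(\mu)\to\Omega_0$ and $\mathbb D(S^o(\mu),S_0)\to0$ as $\mu\searrow0$, and*

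$$
0\le\nu^o(\mu)-\nu_0\le\frac{2\kappa\mu}{\delta\gamma}\big(h(\hat{\mathbf x})-\nu_0\big)\qquad\text{for }0<\mu\le\frac{\delta\gamma}{2\kappa}.
$$

**Proof.** Let $s=2\kappa\mu/(\delta\gamma)\in(0,1]$ and $t=s\delta$. For $\mathbf x\in\Omega_0$, let $\mathbf y=(1-s)\mathbf x+s\hat{\mathbf x}$. By convexity, $c(\mathbf x,\xi)\le0$ implies $c(\mathbf y,\xi)\le-t$. Therefore

$$
\Pr\{c(\mathbf y,\boldsymbol\xi)>-t\}\le\Pr\{c(\mathbf x,\boldsymbol\xi)>0\}\le\alpha-\gamma .
$$

Equations (4) and (6) give $\bar g(\mathbf y,t,\mu)\le-t\gamma+2\kappa\mu=0$. Thus

$$
(1-s)\Omega_0+s\hat{\mathbf x}\subset\Phi^o(\mu)\subset\Omega_0 .
$$

The bound on the optimal values follows from the convexity of $h$. The set $\Omega_0$ is a finite union of closed sets, so letting $\mu\searrow0$ shows that it equals $\operatorname{cl}\bigcup_\mu\Phi^o(\mu)$. Proposition 2 gives the two limits. ■

In Section 5.1.1 of HHZ, $X=[-14,14]^2$, $h(\mathbf x)=x_1+x_2$, $c_i=\xi_i-x_i$ for $i=1,2$, $\alpha=0.42$, and $\boldsymbol\xi$ is uniform on $\{-10,-5,0,5,10\}^2$. They observe numerical convergence to $\nu_0=10$ and note that their theory does not cover the example. Proposition 3 covers it, with $\hat{\mathbf x}=(14,14)$, $\delta=4$ and $\gamma=0.02$. It gives $0\le\nu^o(\mu)-10\le495\mu$ for $0<\mu\le0.036$. The gaps in their Table 1 are about $42\mu$, which is of the same order.

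## 5. Conclusions

On a compact set with a continuous objective, the HHZ convergence theorem follows from a comparison of two norms, a two-sided bound on a ramp function, and an exchange of infima. The approximate feasible sets fill exactly the strictly feasible set, and Assumption 4 serves only to identify its closure with $\Omega$. The same estimates give the two theorems for a fixed $\varepsilon$ under their stated assumptions. We have not revisited the separate results of HHZ on their algorithm, on sample-average approximation, or on stationary points when $\varepsilon$ is optimized (their Theorems 4, 5 and A1).

## Appendix

### A1: Proof of Theorem 2

Let $\mu_k\searrow0$, and let $(\mathbf x_k,\lambda_k)\in\Lambda(\varepsilon,\mu_k)$ converge to $(\mathbf x,\lambda)\in X\times\Re_+$. We must show that $(\mathbf x,\lambda)\in\Lambda(\varepsilon)$. For $t\in\{\varepsilon,0\}$ and $\mathbf y\in\Re^d$, let

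$$
\psi^t_\mu(\mathbf y)=E[L_\mu(\mathbf C(\mathbf y,\boldsymbol\xi)+t)]\in[0,+\infty],\qquad \mathbf v_k^t=E[\nabla_xL_{\mu_k}(\mathbf C(\mathbf x_k,\boldsymbol\xi)+t)] .
$$

By Assumption 2 and dominated convergence, $\psi^t_0$ is finite and continuous on $X$. The gradient in the second expectation is a combination of the $\nabla_xc_i$ with non-negative weights of sum at most one, so $\|\mathbf v_k^t\|\le E[K(\boldsymbol\xi)]$. Passing to a subsequence, we may assume that $\mathbf v^t_k\to\mathbf v^t$ for both values of $t$.

The function $L_\mu$ is convex and non-decreasing in each coordinate, so $L_\mu(\mathbf C(\cdot,\xi)+t)$ is convex. We take expectations in its gradient inequality and use Equation (3) with $\eta=0$. For every $\mathbf y\in\Re^d$, this gives

$$
\begin{aligned}
\psi_0^t(\mathbf y)+\mu_k\kappa\ \ge\ \psi^t_{\mu_k}(\mathbf y)\ &\ge\ \psi^t_{\mu_k}(\mathbf x_k)+(\mathbf v_k^t)^{\mathrm T}(\mathbf y-\mathbf x_k)\\
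&\ge\ \psi_0^t(\mathbf x_k)+(\mathbf v_k^t)^{\mathrm T}(\mathbf y-\mathbf x_k).
\end{aligned}
$$

The middle inequality also shows that $\mathbf v^t_k$ is the ordinary gradient of $\psi^t_{\mu_k}$ at $\mathbf x_k$ whenever that gradient exists. Letting $k\to\infty$ gives $\mathbf v^t\in\partial\psi_0^t(\mathbf x)$. That is, $\mathbf v^\varepsilon\in\partial_xg_1(\mathbf x,\varepsilon)$ and $\mathbf v^0\in\partial_xg_2(\mathbf x)$.

The stationarity condition at $\mathbf x_k$ says that

$$
\big[\nabla h(\mathbf x_k)+\lambda_k(\mathbf v_k^\varepsilon-\mathbf v_k^0)\big]^{\mathrm T}(\mathbf y-\mathbf x_k)\ge0\qquad\text{for all }\mathbf y\in X .
$$

In the limit, $0\in\nabla h(\mathbf x)+\lambda(\mathbf v^\varepsilon-\mathbf v^0)+N_X(\mathbf x)$.

Finally, Equation (4) and the continuity of $g(\cdot,\varepsilon)$ on $X$ give $\bar g(\mathbf x_k,\varepsilon,\mu_k)\to g(\mathbf x,\varepsilon)$. Hence $g(\mathbf x,\varepsilon)\le0$ and $\lambda g(\mathbf x,\varepsilon)=0$, so $(\mathbf x,\lambda)\in\Lambda(\varepsilon)$. ■

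### A2: Existence of optimal solutions

Suppose that the $c_i$ are continuous in $\mathbf x$ and that $(\mathrm P^o_\mu)$ is feasible. By bounded convergence, $\bar g(\cdot,\cdot,\mu)$ is continuous on $X\times[0,\infty)$. The random variable $\min_{\mathbf x\in X}c(\mathbf x,\boldsymbol\xi)$ is finite, so there is $R\ge0$ with

$$
p:=\Pr\Big\{\min_{\mathbf x\in X}c(\mathbf x,\boldsymbol\xi)\ge-R\Big\}>\alpha .
$$

For $t\ge R$ and $z\ge-R$ we have $[z+t]^+-[z]^+\ge t-R$. Hence, for all $\mathbf x\in X$ and $t\ge R$,

$$
\bar g(\mathbf x,t,\mu)>g(\mathbf x,t)\ge p(t-R)-\alpha t .
$$

The right-hand side is positive for large $t$. The feasible pairs $(\mathbf x,t)$ therefore form a non-empty compact set, on which $h$ attains its minimum. ■
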